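\documentclass[prb,onecolumn,notitlepage,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\pf}[1]{\medskip\noindent\textit{#1.}\ }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{A ground-state criterion for inverse transitions in three-state mean-field magnets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Frustration has been proposed as the reason why some magnets with spin values $0,\pm1$ order on heating, although their magnetic states have no extra degeneracy. This proposal is examined rigorously, for fermionic and for classical spins. Consider any bounded coupling matrix that is weak on small sets of sites and has a zero-temperature transition at positive chemical potential. Its low-temperature first order line is inverse, and remains so under small perturbations, if and only if no ground state at the transition is asymptotically an eigenvector of the matrix. Frustration turns out to be neither necessary nor sufficient. For Hopfield couplings with $p\sim aN$ patterns, heating orders a system whose ground state is nonmagnetic if and only if $a>0$. As $a\to0$, this occurs in a window of chemical potentials of width asymptotic to $(4a/e)\exp[-\sqrt{\ln(4/3)/a}\,]$, and the ordered phase at the tip of the reentrance is a mixture of two patterns.
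\end{abstract}

\maketitle

\section{Introduction}

In an inverse transition a system orders when it is heated, so the ordered phase must carry more entropy than the disordered one. This can be arranged by giving the interacting states an additional degeneracy \cite{Schupper}. The transition is called \emph{natural} when no such device is needed, and a basic problem is to find which interactions produce it.

Two models with spin values $0,\pm1$ frame the problem. The mean-field Blume--Capel ferromagnet has no natural inverse transition \cite{Schupper}. The Ghatak--Sherrington model \cite{GS}, which has Gaussian couplings, does have one according to its replica solution \cite{Crisanti}. Similar behavior was found for random orthogonal couplings \cite{Sellitto} and in simulations in three dimensions \cite{Paoluzzi}.

Magalhaes, Zimmer and Morais \cite{MZM} interpolated between the two situations with the Hopfield fermionic Ising spin glass (HFISG), whose couplings are
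\begin{equation}
J^{H}_{ij}=\frac1N\sum_{\nu=1}^{p}\xi_i^\nu\xi_j^\nu\quad(i\ne j),\qquad J^H_{ii}=0,\qquad p/N\to a .
\label{hebb}
\end{equation}
The $\xi_i^\nu$ are independent uniform signs, and the load $a$ measures the frustration. Their replica calculation gave a reentrant spin glass boundary for each $a>0$ examined, and no reentrance on the boundary of the ferromagnetic (Mattis) phase; see also Ref.~\onlinecite{Morais}. They concluded that frustration is the essential ingredient in this model, and suggested that this could hold more generally. On the other hand, cavity calculations and simulations indicate inverse melting for ferromagnets on graphs with heterogeneous degrees \cite{DeMartino}. Mathematical work on such disordered models \cite{Panchenko,Albanese,Ali} has concentrated on their free energies.

Three questions of Ref.~\onlinecite{MZM} are therefore taken up here. Which property of the couplings causes the inverse transition? Can it occur without frustration? Does it survive at arbitrarily small load?

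The first question is answered by Theorem~\ref{t:main}, which covers all mean-field couplings in the sense of Eq.~(\ref{deloc}), random or not. A low-temperature inverse transition is present and stable exactly when no ground state at the zero-temperature transition is close to an eigenvector of the coupling matrix. Theorem~\ref{t:triv} answers the second. An unfrustrated system with equal weighted degrees, on any graph, cannot be ordered by heating its nonmagnetic ground state. If all couplings are of order $1/N$, any macroscopic spread of the degrees makes this possible. Theorems~\ref{t:hop} and \ref{t:small} answer the third. Inverse freezing occurs for every $a>0$, and its window closes with an essential singularity as $a\to0$. At small load this reentrance lies on the low-temperature boundary, where the replica calculation found none, and it involves a phase outside the one-pattern ansatz.

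No formula for the free energy is used. The guiding idea is that coexisting ground states are selected by their low-energy excitations, which is classical for lattice models \cite{BS}; see Ref.~\onlinecite{Lima26} for a recent treatment of spin~1. Here the ground states are unknown in general, and the excitations have to be found from the optimality of the ground state alone. Other borrowed tools are credited where they appear.

Section~II defines the model and constructs the first order line. Section~III contains the four theorems and the proofs of the first two. Section~IV gives the conclusions, and the remaining proofs are in the appendices.

\section{Model}

The Hamiltonian is $\hat H=-\frac12\sum_{ij}J_{ij}\hat S_i\hat S_j$, where $J$ is a real symmetric $N\times N$ matrix and $\hat S_i=\hat n_{i\uparrow}-\hat n_{i\downarrow}$ has eigenvalues $0,\pm1$. Let $\beta=1/T$, and let $\mu\ge0$ be the chemical potential. The grand partition function is $(1+e^{2\beta\mu})^NZ$, with
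\begin{equation}
Z=\sum_{S\in\{0,\pm1\}^N}e^{-\beta H(S)},\qquad H(S)=-\tfrac12\,S\cdot JS+D\,n(S),\qquad D=T\ln(2\cosh\beta\mu).
\label{Z}
\end{equation}
Here $n(S)=\sum_iS_i^2$ counts the magnetic sites. The classical spin-1 model is given by the same $Z$ with $D=\mu$. All results below hold for both models, and in both
\begin{equation}
0\le D-\mu\le Te^{-2\beta\mu}.
\label{Dmu}
\end{equation}

The Gibbs measure is denoted by $G$ and its average by $\langle\cdot\rangle$. Order is measured by
\begin{equation}
q_N=N^{-2}\sum_{ij}\langle S_iS_j\rangle^2=N^{-2}\langle(S\cdot S')^2\rangle ,
\end{equation}
where $S,S'$ are independent samples. The system is \emph{paramagnetic} if $q_N\to0$ and \emph{frozen} if $\liminf q_N>0$. For random couplings these terms refer to the disorder average $\E q_N$. The nonmagnetic configuration $S=0$ is the unique ground state exactly when $\mu$ exceeds
\begin{equation}
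\mu_0=\max_{S\ne0}\frac{S\cdot JS}{2n(S)} .
\label{mu0}
\end{equation}
\emph{Inverse freezing} will mean that, for some fixed $w>0$, the system at $\mu=\mu_0+w$ is paramagnetic at all low and all high temperatures, and frozen in an interval in between. For random couplings, $\mu_0$ is replaced in this definition by a deterministic $\bar\mu_0$ such that $\mu_0-\bar\mu_0\to0$ almost surely. The dependence of $J$, $\mu_0$ and $\bar\mu_0$ on $N$ is left implicit.

Write $|\cdot|$, $|\cdot|_1$ and $\|\cdot\|$ for the Euclidean, $\ell^1$ and operator norms, and $J_A$ for the principal submatrix on a set of sites $A$. A sequence of matrices is \emph{delocalized} if there are $L\ge1$ and $\kappa\in(0,1]$ such that, for each $\delta\in(0,1]$ and all large $N$,
\begin{equation}
\|J_A\|\le\eta(\delta):=L\delta^\kappa\qquad\text{whenever }|A|\le\delta N .
\label{deloc}
\end{equation}
It is \emph{mean-field} if in addition $\mu_0\ge b>0$ for large $N$. Equation~(\ref{deloc}) holds for all matrices with entries $O(1/N)$, and for Hopfield couplings at any load (Appendix~\ref{a:hop}). The argument given there applies equally to Gaussian couplings.

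For a mean-field sequence, fix $\delta_0\in(0,1/8]$ with $\eta(2\delta_0)\le b/16$. Then
\begin{equation}
|S\cdot JS|\le b\,n(S)/16\qquad\text{if }n(S)\le2\delta_0N .
\label{sparse}
\end{equation}
A configuration is \emph{dilute} if $n(S)\le\delta_0N$ and \emph{dense} otherwise. Let $Z_0$ and $Z_1$ be the corresponding parts of $Z$, and let $P_k=N^{-1}\ln Z_k$. The ratio $Z_1/Z_0$ decreases strictly from $\infty$ to $0$ as $D$ runs over the real line. Let $D_c(T)$ be the point where it equals one, and $\mu_c(T)$ the corresponding chemical potential.

The positive constants $c,C,T_0$, and those in $O(\cdot)$, are independent of $N$ and $T$ and may change from line to line. The symbol $o(1)$ refers to $N\to\infty$ at fixed $T$, unless stated otherwise. Put $\theta=e^{-\beta b/4}$.

\begin{proposition}\label{p:line}
Let $J$ be mean-field, $T\le T_0$ and $N$ large. Then $|D_c-\mu_0|\le CT$, and for $D\ge3b/4$
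\begin{equation}
P_0=2e^{-\beta D}\,[1+O(e^{-c\beta})]+o(1),\qquad -\beta\le\partial_D(P_1-P_0)\le-\beta\delta_0/2 .
\label{P0}
\end{equation}
Fix $w>0$. For $\mu\ge\mu_c+w$ the system is paramagnetic and $G(n(S)\le\theta N)\to1$. For $\mu\le\mu_c-w$ one has $G(\mathrm{dense})\to1$. Finally, for $T\ge4L$ the system is paramagnetic at every $\mu$.
\end{proposition}

Thus $\mu_c(T)$ is a first order line, across which the density of magnetic sites jumps. At low $T$ it does not depend on the choice of $\delta_0$, up to $o(1)$. By Eq.~(\ref{Dmu}), $0\le D_c-\mu_c\le CTe^{-2\beta\mu_0}$.

The proposition rests on an expansion around a configuration $\sigma$. Put $h=J\sigma$ and
\begin{equation}
u_i=\sum_{s\in\{0,\pm1\},\,s\ne\sigma_i}e^{\beta h_i(s-\sigma_i)-\beta D(s^2-\sigma_i^2)},\qquad \Psi=\frac1N\sum_i\ln(1+u_i).
\label{Psi}
\end{equation}
Let $Z(\sigma)$ be the part of $Z$ coming from configurations within Hamming distance $\delta_0N$ of $\sigma$.

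\begin{lemma}\label{l:exp}
Let $J$ be mean-field, $T\le T_0$ and $\Psi\le e^{-\beta b/2}$. Then, uniformly in $\sigma$ and $D$,
\[
N^{-1}\ln Z(\sigma)=-\beta H(\sigma)/N+\Psi\,[1+O(e^{-c\beta})]+o(1).
\]
The configurations at distance more than $\theta N$ from $\sigma$ contribute a fraction at most $e^{-\theta N/2}$ of $Z(\sigma)$.
\end{lemma}

Both statements are proved in Appendix~\ref{a:line}.

\section{Results}

\subsection{The criterion}

A mean-field sequence has an \emph{inverse transition} if $\liminf_N[\mu_c(T)-\mu_0]>0$ for all sufficiently small $T>0$. The inverse transition is \emph{stable} if, for some $\epsilon>0$, every mean-field sequence $J'$ with $\|J'-J\|\le\epsilon$ has one. Define the mismatch
\begin{equation}
\Delta(J)=\min_{S\ne0}\frac{|JS-2\mu_0S|_1}{n(S)} .
\label{Delta}
\end{equation}
Since
\begin{equation}
|JS-2\mu_0S|_1\ge2\mu_0n(S)-S\cdot JS ,
\label{l1}
\end{equation}
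the ratio in Eq.~(\ref{Delta}) can be small only for near maximizers of Eq.~(\ref{mu0}). So $\Delta$ measures how far the magnetic ground states at $\mu_0$ are from being eigenvectors of $J$.

\begin{theorem}\label{t:main}
A mean-field sequence $J$ has a stable inverse transition if and only if $\liminf_N\Delta(J)>0$. More precisely:

(a) If $\liminf\Delta(J)>0$, there are $\chi,T_1>0$ such that, for $T\le T_1$ and large $N$,
\begin{equation}
\mu_c(T)\ge\mu_0+e^{-\beta(\mu_0-\chi)} .
\label{lower}
\end{equation}
On this line the entropy per site of the dense phase exceeds that of the dilute phase, by an amount bounded away from zero as $N\to\infty$.

(b) If $\Delta(J)\to0$ along a subsequence, then for each $\epsilon>0$ there is a mean-field sequence $J'$ with the following properties. The matrix $J'-J$ has rank at most one and norm at most $\epsilon$. For all small $T$, and large $N$ in the subsequence, $\mu_c'(T)\le\mu_0'-cTe^{-\beta\mu_0'}$.
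\end{theorem}

The mechanism is simple. At $D=\mu_0$, each site of the nonmagnetic state has two excitations of energy $\mu_0$. In a magnetic ground state, the \emph{mean} cost of removing a spin is also exactly $\mu_0$. If the state is an eigenvector, every site sits at this mean, and the nonmagnetic state wins because it has more excitations. Otherwise a positive fraction of the sites have cheaper excitations, and the magnetic state wins by an exponential factor.

\pf{Proof of (a)}
Take $D=\mu_0$, and let $\sigma$ be a maximizer in Eq.~(\ref{mu0}). Then $H(\sigma)=0$, and $n(\sigma)>2\delta_0N$ by Eq.~(\ref{sparse}). The vector $r=J\sigma-2\mu_0\sigma$ is orthogonal to $\sigma$, so $|r|\le|J\sigma|\le L\sqrt N$. Put
\[
f_i=|r_i|\ \text{ if }\sigma_i=0,\qquad f_i=\max(0,-\sigma_ir_i)\ \text{ if }\sigma_i\ne0 .
\]
Since $\sum_i\sigma_ir_i=0$, one has $\sum_if_i\ge|r|_1/2$. Choose $\gamma\in(0,b]$ with $4\gamma\le\delta_0\Delta(J)$ for large $N$, so that $\sum_if_i\ge2\gamma N$. The set $I=\{i:f_i\ge\gamma\}$ then satisfies
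\[
\gamma N\le\sum_{i\in I}f_i\le L\sqrt{N|I|},\qquad\text{hence}\qquad|I|\ge\alpha N,\quad\alpha=\gamma^2/L^2 .
\]

Each $i\in I$ admits a change of $\sigma_i$ by one unit that costs $\mu_0-f_i\le\mu_0-\gamma$. If $\sigma_i=0$, create a spin with the sign of $r_i$; otherwise remove the spin. Let
\[
x=\alpha\,e^{-1-\beta(\mu_0-\gamma/2)}\le\theta,\qquad k=\lfloor xN\rfloor ,
\]
and take $T$ so small that $\eta(\theta)\le\gamma$ and $\theta\le\delta_0$. Making any $k$ of these changes gives a dense configuration. By Eq.~(\ref{deloc}) the interaction between the changes is at most $k\gamma/2$, so its energy is at most $k(\mu_0-\gamma/2)$. There are at least $(\alpha/x)^k$ choices. Therefore $Z_1\ge e^k$, and $P_1\ge x-1/N$.

By Eq.~(\ref{P0}), $P_0\le3e^{-\beta\mu_0}$ for large $N$, which is much smaller than $x$ at low $T$. Thus $P_1-P_0\ge x/2$ at $D=\mu_0$, and the bound on the derivative gives $D_c\ge\mu_0+Tx/2$. Since $D_c-\mu_c=O(Te^{-2\beta\mu_0})$, Eq.~(\ref{lower}) follows with $\chi=\gamma/4$.

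On the line $P_0=P_1$, so the entropy difference per site is $\beta(e_1-e_0)$. Here $e_k=-\partial_\beta P_k$ at fixed $\mu$, that is,
\[
e_k=N^{-1}\big\langle-\tfrac12S\cdot JS+\tilde\mu\,n(S)\big\rangle_k ,\qquad\tilde\mu=\partial_\beta(\beta D)=\mu_c+O(e^{-2\beta\mu_0}),
\]
with $\langle\cdot\rangle_k$ the average in $Z_k$. Equations~(\ref{mu0}) and (\ref{lower}) give $e_1\ge\delta_0(\tilde\mu-\mu_0)\ge\frac12\delta_0e^{-\beta(\mu_0-\chi)}$. Jensen's inequality and Eq.~(\ref{P0}) give
\[
e_0\le C\langle n(S)\rangle_0/N\le C\,[P_0(D_c-T)-P_0(D_c)]\le Ce^{-\beta\mu_0}.
\]
This proves the statement on the entropy.

For stability, let $\|J'-J\|\le\epsilon$, so that $|2\mu_0'-2\mu_0|\le\epsilon$. For dense $S$, the ratio in Eq.~(\ref{Delta}) changes by at most $\epsilon(1+\delta_0^{-1/2})$. For dilute $S$, it stays above $2b-b/16-2\epsilon$ by Eqs.~(\ref{sparse}) and (\ref{l1}). Hence $\liminf\Delta(J')>0$ for small $\epsilon$, and (a) applies to $J'$.
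\eop

\pf{Proof of (b)}
Off the subsequence put $J'=J$. On it, let $\sigma$ be a minimizer in Eq.~(\ref{Delta}). By Eq.~(\ref{l1}), $\sigma\cdot J\sigma=(2\mu_0-o(1))n(\sigma)$, so $\rho:=n(\sigma)/N>2\delta_0$. Put
\[
J'=J+\epsilon\,\sigma\sigma^{T}/n(\sigma).
\]
This sequence is mean-field. Primes refer to $J'$, as do $Z_k$, $P_k$ and $\Psi$ in the rest of this proof. One has $2\mu_0'=2\mu_0+\epsilon-o(1)$ and $|J'\sigma-2\mu_0'\sigma|_1=o(N)$. At $D=\mu_0'$, uniformly in $S$,
\[
H'(S)\ge\tfrac{\epsilon}{2}\,|S-\lambda\sigma|^2-o(N),\qquad\lambda=S\cdot\sigma/n(\sigma)\in[-1,1].
\]
Let $j$ be an integer nearest to $\lambda$. Each site with $S_i\ne j\sigma_i$ contributes at least $1/4$ to $|S-\lambda\sigma|^2$. So a configuration at distance more than $\delta_0'N$ from each of $0,\sigma,-\sigma$ has energy at least $\epsilon\delta_0'N/8-o(N)$. At low $T$ these configurations have total weight at most one, and $Z_1\le1+2Z(\sigma)$.

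Put $z=e^{-\beta\mu_0'}$. Since $\ln(1+u_i)$ is a $2\beta$-Lipschitz function of $h_i$,
\[
\Psi=\rho\ln(1+z+z^4)+(1-\rho)\ln(1+2z)+o(1)\le(2-\rho)z+z^4+o(1).
\]
As $H'(\sigma)\ge0$, Lemma~\ref{l:exp} and Eq.~(\ref{P0}) give $P_1-P_0\le-\delta_0z$ for small $T$ and large $N$. Hence $\mu_c'\le D_c'\le\mu_0'-\delta_0Tz$.
\eop

In case (a), take $\mu=\mu_0+w$ with $w$ small. Since $\mu_0\le L/2$, Proposition~\ref{p:line} and Eq.~(\ref{lower}) show that the system is
\begin{equation}
\text{paramagnetic for }T\le cw,\qquad\text{dense for }\frac{L}{\ln(1/w)}\le T\le T_1,\qquad\text{paramagnetic for }T\ge4L .
\label{sequence}
\end{equation}
To obtain inverse freezing it remains to show that the dense phase is frozen. This is done below for unfrustrated couplings and for Hopfield couplings.

\subsection{Trivial randomness}

Couplings are unfrustrated if $J_{ij}=\tau_i\tau_jK_{ij}$ with $\tau_i=\pm1$, $K_{ij}\ge0$ and $K_{ii}=0$. Let $d_i=\sum_jK_{ij}$ be the weighted degrees, $\bar d$ their mean, and $V_N=N^{-1}\sum_i(d_i-\bar d)^2$.

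\begin{theorem}\label{t:triv}
Let $J$ be unfrustrated.

(a) For any finite system, any $T$ and any $\mu>\|K\|/2$, the matrix $\langle S_iS_j\rangle$ has norm at most $T/(2\mu-\|K\|)$. If all $d_i$ are equal, then $\|K\|=2\mu_0$ and there is no inverse freezing.

(b) Suppose that $k_-/N\le K_{ij}\le k_+/N$ for $i\ne j$, with constants $k_\pm>0$. If $V_N\to0$, there is no inverse freezing. If $\liminf V_N>0$, there is inverse freezing.
\end{theorem}

Part (a) needs no mean-field hypothesis. For the nearest-neighbor Blume--Capel model on a torus in any dimension, it bounds the susceptibility at all temperatures throughout the region $\mu>\mu_0$. Analyticity and uniqueness at all temperatures were proved in smaller regions in Refs.~\onlinecite{MP,Lima20}. Part (b) applies, for instance, to the Mattis couplings $\xi_i\xi_j/N$ with $|\xi_i|=1$ on half of the sites and $|\xi_i|=2$ on the others. It confirms, for dense graphs, the role of heterogeneity proposed in Ref.~\onlinecite{DeMartino}.

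\pf{Proof}
The change $S_i\to\tau_iS_i$ reduces the problem to $J=K$.

(a) Let $Q=\beta(2D-K)$, and give $m\in\mathbb Z^N$ the weight $e^{-m\cdot Qm/2}$. The periodic function $y\mapsto\sum_me^{-(m-y)\cdot Q(m-y)/2}$ has positive Fourier coefficients, so it is largest at $y=0$. Completing the square gives the known Gaussian bound \cite{FP}
\begin{equation}
\langle e^{v\cdot m}\rangle_{\mathbb Z}\le e^{v\cdot Q^{-1}v/2}.
\label{poisson}
\end{equation}
So the covariance of $m$ has norm at most $\|Q^{-1}\|\le T/(2\mu-\|K\|)$.

Now multiply the weight by $\exp(-s\sum_l1_{|m_l|\ge2})$. For a ferromagnet with even one-site measures, the Griffiths--Ginibre inequalities \cite{Ginibre} apply to products of even or odd one-site functions that are nonnegative and nondecreasing on $[0,\infty)$. They state that such products have nonnegative means and covariances. Thus $\langle m_im_j\rangle$ is nonnegative and nonincreasing in $s$. Letting $s\to\infty$ gives $0\le\langle S_iS_j\rangle\le\langle m_im_j\rangle_{\mathbb Z}$, which proves the norm bound. It implies $Nq_N\le T/(2\mu-\|K\|)$. If all $d_i$ are equal, then $\|K\|=\bar d$, and $S=\mathbf 1=(1,\dots,1)$ is a maximizer in Eq.~(\ref{mu0}).

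(b) These couplings are mean-field, and $\bar d\le2\mu_0\le\|K\|$. Let $v\ge0$ be the unit Perron vector of $K$. From $\|K\|\le k_+(v\cdot\mathbf 1)^2/N$ one gets $v\cdot\mathbf 1\ge c\sqrt N$. Also
\[
(\|K\|-\bar d)\,v\cdot\mathbf 1=\sum_iv_i(d_i-\bar d)\le\sqrt{NV_N}.
\]
So $V_N\to0$ implies $\|K\|=2\mu_0+o(1)$, and (a) excludes inverse freezing.

Suppose next that $\Delta\to0$ along a subsequence. A minimizer $\sigma$ in Eq.~(\ref{Delta}) is dense and nearly maximizes Eq.~(\ref{mu0}). Let $n_\pm$ count its entries $\pm1$, where one may assume $n_-\le n_+$. Replacing each $\sigma_i$ by $|\sigma_i|$ raises $\sigma\cdot K\sigma$ by at least $4k_-n_+n_-/N$, so $n_-=o(N)$. Every nonmagnetic site then has $(K\sigma)_i\ge k_-\delta_0-o(1)$, so there are only $o(N)$ such sites. It follows that $(K\sigma)_i=d_i+o(1)$ uniformly, and that $\sum_i|d_i-2\mu_0|=o(N)$. Since the $d_i$ are bounded, $V_N\to0$ along the subsequence.

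Hence $\liminf V_N>0$ implies $\liminf\Delta>0$, and Eq.~(\ref{sequence}) holds. Since $Z\ge1$, one has $\langle H\rangle\le TN\ln3$. In the dense range of Eq.~(\ref{sequence}), the Cauchy--Schwarz inequality now gives
\[
k_+\sqrt{q_N}\ge\langle S\cdot JS\rangle/N\ge2b\delta_0-2T\ln3-o(1).
\]
The right side is bounded away from zero if $T_1$ is small.
\eop

\subsection{Hopfield couplings}

\begin{theorem}\label{t:hop}
Let $J=B+tJ^H$, where $a>0$, $t>0$, and $B$ is any deterministic delocalized sequence. Almost surely $J$ is mean-field and $\liminf\Delta(J)>0$. The system shows inverse freezing: for small $w$, Eq.~(\ref{sequence}) holds at $\mu=\bar\mu_0+w$, and the dense phase there is frozen.
\end{theorem}

The choice $B=0$, $t=1$ is the HFISG model. Taking $t$ small shows that every delocalized sequence is arbitrarily close in norm to one with inverse freezing. The proof is in Appendix~\ref{a:hop}. The last theorem describes how the effect disappears with the load.

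\begin{theorem}\label{t:small}
Let $J=J^H$ with $p\ge1$. There are absolute constants $a_0,T_0,c,C>0$ such that the following hold for $0\le a\le a_0$.

(a) Let $0<T\le T_0$ and $T\ge\sqrt a/2$, and put $y=e^{a/(4T^2)}$. Almost surely, with an absolute implied constant,
\begin{equation}
\mu_c(T)=\tfrac12+Te^{-1/(2T)}\Big[\max\{y^2-2,\;3y-4\}+O(e^{-c/T})\Big]+o(1).
\label{line}
\end{equation}

(b) If $a=0$, then $\mu_0\to1/2$ almost surely, and the system is paramagnetic at all temperatures for every $\mu\ge1/2$.

(c) If $a>0$, then $\limsup|\mu_0-1/2|\le Ce^{-1/\sqrt a}$ almost surely. Let $W(a)$ be the supremum of the $w$ such that, at $\mu=1/2+w$, the system fails to be paramagnetic at some temperature. Then
\begin{equation}
W(a)\sim\frac{4a}{e}\exp\left(-\sqrt{\frac{\ln(4/3)}{a}}\,\right)\qquad(a\to0).
\label{width}
\end{equation}

(d) Let $\beta\sqrt a$ lie in a fixed compact subset of $(0,2\sqrt{\ln2})$, and let $a$ be small enough. At $\mu=\mu_c(T)$, almost surely, the dense phase concentrates within Hamming distance $\theta N$ of the mixtures $(\pm\xi^\nu\pm\xi^{\nu'})/2$, $\nu\ne\nu'$.
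\end{theorem}

The proof is in Appendix~\ref{a:small}. The two terms in the maximum in Eq.~(\ref{line}) belong to the patterns and to the two-pattern mixtures, respectively. Both are asymptotic eigenvectors at $a=0$, and they are degenerate there. A small load favors the mixtures, in which half of the sites are nonmagnetic. The tip of the reentrance is at $\beta\sqrt a\approx2\sqrt{\ln(4/3)}$, inside the range of (d). The right side of Eq.~(\ref{width}) is about $6\times10^{-11}$ at $a=10^{-3}$, so the effect is easily missed numerically.

Part (b) shows that frustration is not sufficient. For $p=3$, any three sites carrying $(+,+,+)$, $(+,+,-)$ and $(+,-,-)$ form a frustrated triangle. A positive fraction of all triangles is therefore frustrated, and yet there is no inverse freezing.

\section{Conclusion}

For three-state mean-field magnets, a stable inverse transition at low temperature is equivalent to a property of the ground states: their local fields must not be proportional to their spins. Unequal degrees produce this mismatch, and so does any positive Hopfield load. The mechanisms proposed in Refs.~\onlinecite{MZM,DeMartino} are thus two cases of a single one. Frustration is necessary for inverse freezing when the sums $\sum_j|J_{ij}|$ are all equal and there are no self-couplings. In general it is neither necessary nor sufficient.

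The results have some limits. Theorem~\ref{t:main} locates the first order line and gives the sign of its latent heat, but freezing of the dense phase is proved only for the couplings of Theorems~\ref{t:triv}(b) and \ref{t:hop}. Reentrance at $\mu<\mu_0$, where the ground state is magnetic, is not treated, and $a_0$ has not been estimated. Inverse freezing in short-range spin glasses and the effect of a transverse field are also outside the scope of this work.

\appendix

\section{The first order line}\label{a:line}

\pf{Proof of Lemma~\ref{l:exp}}
Let $v=S-\sigma$, and let $k$ be the number of its nonzero entries. Then
\[
e^{-\beta[H(S)-H(\sigma)]}=U(S)\,e^{\beta v\cdot Jv/2},
\]
where $U(S)$ is the product, over the changed sites, of the corresponding terms in Eq.~(\ref{Psi}). If $k\le\delta N$, then $|v\cdot Jv|/2\le2\eta(\delta)k$. Moreover $\sum_SU(S)s^k=\prod_i(1+su_i)$. This product is at most $e^{sN\Psi}$ for $s\ge1$, and at least $e^{sN\Psi}$ for $0<s\le1$.

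Take $s=e^{1+\beta b/8}$. At low $T$ one has $s\Psi\le\theta/2$, so
\begin{equation}
\sum_{S:\,k>\theta N}U(S)\,e^{\beta bk/8}\le e^{-\theta N+sN\Psi}\le e^{-\theta N/2}.
\label{tail}
\end{equation}
Since $2\eta(\delta_0)\le b/8$ and the term $S=\sigma$ equals one, this proves the second assertion. For the terms with $k\le\theta N$ use $s_\pm=e^{\pm2\beta\eta(\theta)}=1+O(e^{-c\beta})$. Together with Eq.~(\ref{tail}), this gives
\[
e^{s_-N\Psi}-e^{-\theta N/2}\le e^{\beta H(\sigma)}Z(\sigma)\le e^{s_+N\Psi}+e^{-\theta N/2},
\]
which proves the first assertion.
\eop

The next lemma uses the Gaussian decomposition of Bauerschmidt and Bodineau \cite{BB}.

\begin{lemma}\label{l:pm}
Fix $\omega<1$, and call $A$ good if the spectrum of $\beta J_A$ lies in an interval of length $\omega$. If the set of magnetic sites is good with Gibbs probability tending to one, then $q_N\to0$.
\end{lemma}

\pf{Proof}
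Condition on a good set $A$ of magnetic sites. The signs on $A$ have weight $e^{S\cdot MS/2}$ with $0\preceq M\preceq\omega$. Introduce $\phi\in\mathbb R^A$ with joint weight $\exp(-|\phi|^2/2+\phi\cdot M^{1/2}S)$. Given $\phi$, the signs are independent with means $\tanh(M^{1/2}\phi)_i$. The Hessian of minus the logarithm of the density of $\phi$ is at least $1-\omega$. By the Brascamp--Lieb inequality \cite{BL}, $\mathrm{Var}f(\phi)\le(1-\omega)^{-1}\E|\nabla f|^2$. Decomposing the variance, for any $v$,
\[
\langle(v\cdot S)^2\mid A\rangle\le|v|^2+\frac{\omega|v|^2}{1-\omega}=\frac{|v|^2}{1-\omega}.
\]
Taking $v=S'$ gives $q_N\le1/[(1-\omega)N]+G(A\text{ is not good})$.
\eop

\pf{Proof of Proposition~\ref{p:line}}
For $D\ge3b/4$, Eq.~(\ref{sparse}) gives $0\le P_0\le\ln3$. For $D\ge\mu_0$ one has $P_1\le\ln3-\beta\delta_0(D-\mu_0)$. For $D\le\mu_0$, a maximizer in Eq.~(\ref{mu0}), which is dense, gives $P_1\ge\beta\delta_0(\mu_0-D)$. Hence $|D_c-\mu_0|\le T\ln3/\delta_0$ at low $T$.

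Lemma~\ref{l:exp} applies to $\sigma=0$, with $Z(0)=Z_0$ and $\Psi=\ln(1+2e^{-\beta D})$. It gives the formula for $P_0$, and shows that $n(S)\le\theta N$ with probability tending to one in $Z_0$. The bounds on the derivative follow from $\partial_DP_k=-\beta\langle n(S)\rangle_k/N$. They imply that $Z_1/Z_0$ is exponentially small for $\mu\ge\mu_c+w$ and exponentially large for $\mu\le\mu_c-w$. In the first case Lemma~\ref{l:pm} applies, because $2\beta\eta(\theta)\le1/2$ at low $T$. For $T\ge4L$ every set is good with $\omega=1/2$.
\eop

\section{Positive load}\label{a:hop}

This appendix proves Theorem~\ref{t:hop}. Let $\xi$ be the $N\times p$ matrix of patterns. The standard inequalities of Hoeffding, Bernstein, Hanson--Wright, McDiarmid and Talagrand are used as stated in Ref.~\onlinecite{Vershynin}. All failure probabilities below are summable in $N$, which gives the almost sure statements.

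Two further facts are needed. An $n\times k$ matrix $X$ of independent signs satisfies \cite{Vershynin}
\begin{equation}
\Pb\big(\|X\|>\sqrt n+C\sqrt k+s\big)\le2e^{-cs^2}.
\label{norm}
\end{equation}
If the $\varepsilon_j$ are independent signs and at least $n$ of the numbers $|c_j|$ are at least $u$, the Littlewood--Offord bound of Erd\H os \cite{Erdos} gives, for all $x$ and $s\ge0$,
\begin{equation}
\Pb\Big(\Big|\sum_jc_j\varepsilon_j-x\Big|\le s\Big)\le\frac{1+s/u}{\sqrt n}.
\label{LO}
\end{equation}

\pf{Step 1: $J$ is mean-field}
For a fixed unit vector $v$ one has $v\cdot J^Hv=N^{-1}\sum_\nu[(\xi^\nu\cdot v)^2-1]$. By Bernstein's inequality,
\begin{equation}
\Pb(|v\cdot J^Hv|>s)\le2\exp\big[-cN\min\{s^2/(1+a),s\}\big].
\label{bern}
\end{equation}
There are at most $(e/\delta)^{\delta N}$ sets $A$ with $|A|\le\delta N$. For each of them, $\|J_A^H\|$ is at most twice the maximum of $|v\cdot J^Hv|$ over a $1/4$-net with at most $9^{\delta N}$ points. A union bound gives $\|J^H_A\|\le C\sqrt{(1+a)\delta\ln(9e/\delta)}$. So $J^H$ satisfies Eq.~(\ref{deloc}) with $\kappa=1/3$ and $L=C\sqrt{1+a}$, and $J$ is delocalized.

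Applying Eq.~(\ref{bern}) to the patterns $\nu\ge2$ gives $\xi^1\cdot J^H\xi^1/N\to1$. Since $\|B\|$ is bounded and $\max_i|B_{ii}|\to0$, the Hanson--Wright inequality gives $\xi^1\cdot B\xi^1/N\to0$. Hence $\mu_0\ge t/2-o(1)$, and one may take $b=t/3$. This step is also valid for $a=0$.

\pf{Step 2: concentration of $\mu_0$}
One can write
\[
2\mu_0=\max_{S\ne0}\ \max_{v\in\mathbb R^p}\left\{\frac{S\cdot BS}{n(S)}-\frac{tp}N+\frac{2t\,S\cdot\xi v}{\sqrt{Nn(S)}}-t|v|^2\right\}.
\]
Restricting to $|v|\le R$ changes nothing when $\|\xi\|\le R\sqrt N$, which holds for a large constant $R$ by Eq.~(\ref{norm}). The restricted maximum is a convex function of $\xi$ with Lipschitz constant $2tR/\sqrt N$. By Talagrand's inequality it is within $o(1)$ of its median, which defines $2\bar\mu_0$.

\pf{Step 3: there are no approximate eigenvectors}
Nets and small-ball bounds are combined here as in work on eigenvector delocalization \cite{RV}. Let $X$ consist of the first $k=\lfloor N\min(a/2,1/4)\rfloor$ patterns. Then $J=B'+tXX^T/N$ with $B'$ independent of $X$. Condition on $B'$, and put $m(S)=X^TS/N$.

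For a fixed dense $S$, the coordinates of $m(S)$ are independent. By Eq.~(\ref{LO}), each has modulus at most $u/\sqrt N$ with probability at most $2u/\sqrt{\delta_0}$, for fixed $u$ and large $N$. The probability that this happens for half of the coordinates, for some dense $S$, is at most $3^N2^k(2u/\sqrt{\delta_0})^{k/2}$. Fix $u$ so small that this is at most $e^{-N}$. By Eq.~(\ref{norm}) one may also assume $\|X\|\le R\sqrt N$. Then every dense $S$ has $m(S)$ in the deterministic set
\[
\mathcal M=\{m\in\mathbb R^k:\ |m|\le R,\ \ |m_\nu|\ge u/\sqrt N\text{ for at least }k/2\text{ indices }\nu\}.
\]

Take an $\epsilon$-net of $\mathcal M$, contained in $\mathcal M$, with at most $(3R/\epsilon)^k$ points. Take also an $\epsilon$-net of $[0,L]$. If $|JS-2\mu_0S|_1\le\epsilon N$ for a dense $S$, then some net points $m,\lambda$ satisfy
\[
|tXm+(B'-\lambda)S|_1\le C\epsilon N .
\]
At least $N/2$ coordinates of this vector then have modulus at most $2C\epsilon$. For fixed $S,m,\lambda$ the coordinates are independent. By Eq.~(\ref{LO}), each is that small with probability at most $C'\epsilon$ for large $N$, where $C'$ does not depend on $\epsilon$. The union bound is
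\[
3^N\,(3R/\epsilon)^{N/4}\,(1+L/\epsilon)\,2^N\,(C'\epsilon)^{N/2},
\]
which is at most $e^{-N}$ for a small fixed $\epsilon$. Dilute configurations are covered by Eqs.~(\ref{sparse}) and (\ref{l1}). Thus $\liminf\Delta\ge\min(\epsilon,b)$. Equation~(\ref{sequence}) follows, with deterministic constants, at $\mu=\bar\mu_0+w$.

\pf{Step 4: freezing}
The following lemma completes the proof, after $T_1$ is reduced if necessary. It uses the cavity method in the number of patterns \cite{Talagrand}.

\begin{lemma}\label{l:frozen}
In the setting of Theorem~\ref{t:hop}, let $T\le t\delta_0$ and let $\mu$ be deterministic. If $\E\,G(\mathrm{dense})\to1$, then $\liminf\E q_N>0$.
\end{lemma}

\pf{Proof}
Put $Y(S)=\xi^p\cdot S/\sqrt N$. Let $G'$ be the Gibbs measure of $H+tY^2/2$, which does not depend on $\xi^p$. Then
\[
G=e^{\beta tY^2/2}G'/\Theta,\qquad\Theta=\langle e^{\beta tY^2/2}\rangle'\ge1 .
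\]
By the symmetry between patterns, $\E\langle Y^2\rangle\le\E\|\xi\|^2/p\le C$. This is where $a>0$ is used. Since $1/\Theta=\langle e^{-\beta tY^2/2}\rangle$, Jensen's inequality shows that $\E\ln\Theta$ is bounded in $N$. So $\Theta$ is tight.

Suppose that $\E q_N\to0$ along a subsequence. Since $G'\le\Theta G$, both $q_N'$ and $G'(\text{dilute})$ tend to zero in probability. Let $f(x)=\min(e^{\beta tx^2/2},M)$. By the central limit theorem in $\xi^p$, the pair $(Y(S),Y(S'))$ is asymptotically Gaussian, uniformly in $S$ and $S'$. Its variances are $n(S)/N$ and $n(S')/N$, and its covariance is $S\cdot S'/N$.

Hence the variance of $\langle f(Y)\rangle'$ with respect to $\xi^p$ tends to zero in probability. Its mean is at least $\E f(\sqrt{\delta_0}\,g)-o(1)$ in probability, where $g$ is a standard Gaussian variable. Since $\beta t\delta_0\ge1$, this lower bound tends to infinity with $M$. But $\Theta\ge\langle f(Y)\rangle'$, which contradicts tightness.
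\eop

\section{Small load}\label{a:small}

This appendix proves Theorem~\ref{t:small}. For $J=J^H$ and $a\le1$, Step~1 above allows $b=\kappa=1/3$, with $L$ and $\delta_0$ absolute. Let $\Sigma$ consist of the patterns $\pm\xi^\nu$, for which put $\rho=1$, and the mixtures $(\pm\xi^\nu\pm\xi^{\nu'})/2$ with $\nu\ne\nu'$, for which put $\rho=1/2$. There are $O(N^2)$ of them. By Hoeffding's inequality, $n(\sigma)/N=\rho+o(1)$ uniformly on $\Sigma$. By Eq.~(\ref{norm}),
\begin{equation}
\|\xi\|^2\le(1+C\sqrt{a_0})N\qquad\text{for }a\le a_0 .
\label{xi}
\end{equation}
These statements, and Lemmas~\ref{l:loc} and \ref{l:fields}, hold almost surely for large $N$.

The first lemma is a three-state version of the localization of the Hopfield model near its patterns \cite{BGP}. It uses a rigidity property of sums of signs, in the spirit of Ref.~\onlinecite{FKN}.

\begin{lemma}\label{l:loc}
If $\epsilon_0$ and $a_0$ are small absolute constants, every $S$ with $S\cdot JS\ge n(S)-\epsilon_0N$ is within Hamming distance $\delta_0N$ of $\Sigma\cup\{0\}$.
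\end{lemma}

\pf{Proof}
Let $m=\xi^TS/N$. Then $|m|\le2$ and $N|m|^2\ge S\cdot JS$. By Eq.~(\ref{xi}),
\begin{equation}
|S-\xi m|^2=n(S)-2N|m|^2+|\xi m|^2\le(\epsilon_0+C\sqrt{a_0})N .
\label{close}
\end{equation}
Let $\varphi(x)=\min\{1,\mathrm{dist}(x,\{0,\pm1\})\}$ and $\Phi(m)=\E\varphi(\sum_\nu m_\nu\varepsilon_\nu)$. By symmetrization and contraction \cite{Vershynin}, the quantity
\[
\sup_{|m|\le2}\Big|N^{-1}\sum_i\varphi\big((\xi m)_i\big)-\Phi(m)\Big|
\]
has mean at most $C\sqrt{p/N}$. It concentrates by McDiarmid's inequality. With Eq.~(\ref{close}), this makes $\Phi(m)$ as small as desired when $\epsilon_0$ and $a_0$ are small.

Now consider any sequence of vectors, of any lengths, with $|m|\le2$ and $\Phi(m)\to0$. After permutations and sign changes, assume $m_1\ge m_2\ge\dots\ge0$. Along a subsequence, $m_\nu\to m_\nu^*$ for each $\nu$, and $|m|^2\to|m^*|^2+v$. By the central limit theorem for the small coordinates, $\sum_\nu m_\nu\varepsilon_\nu$ converges in law to $\sum_\nu m^*_\nu\varepsilon_\nu+\sqrt v\,g$.

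This limit takes only the values $0,\pm1$. So $v=0$, and $m\to m^*$ in norm. Three nonzero coefficients would produce at least four values. The remaining possibilities are $m^*=0$, $(1,0,\dots)$ and $(\frac12,\frac12,0,\dots)$.

Thus a small value of $\Phi(m)$ forces $m$ to be close to some $m^*$ with $\xi m^*\in\Sigma\cup\{0\}$, uniformly in $p$. Equations~(\ref{xi}) and (\ref{close}) then give $|S-\xi m^*|^2\le\delta_0N$.
\eop

\begin{lemma}\label{l:fields}
Let $f(s,\cdot)$ be a fixed Lipschitz function for each $s=0,\pm1$. Uniformly in $\sigma\in\Sigma$,
\[
\frac1N\sum_if\big(\sigma_i,(J\sigma)_i\big)=\frac1N\sum_i\E_g f\big(\sigma_i,\sigma_i+\sqrt{a\rho}\,g\big)+o(1).
\]
In particular $H(\sigma)=(D-\frac12)\rho N+o(N)$ for bounded $D$.
\end{lemma}

\pf{Proof}
The one or two patterns that define $\sigma$ contribute $\sigma_i+o(1)$ to $(J\sigma)_i$, uniformly in $i$. Condition on them, and let $\tilde J$ be the matrix (\ref{hebb}) built from the other patterns. Divide the sites into $\ell$ blocks of nearly equal size, with $\ell$ fixed. By Eq.~(\ref{deloc}), the part of $\tilde J\sigma$ due to couplings within blocks has $\ell^1$ norm at most $CN\ell^{-1/3}$.

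For $i$ in a block $I$, the remaining part is $\sum_\nu\xi_i^\nu c_\nu$, where $c_\nu=N^{-1}\sum_{j\notin I}\xi_j^\nu\sigma_j$. By the inequalities of Hoeffding and Bernstein, outside probability $e^{-N^c}$,
\[
\max_\nu|c_\nu|\le N^{-1/3},\qquad\sum_\nu c_\nu^2=a\rho+O(1/\ell)+o(1).
\]
Given the $c_\nu$, these sums are independent for $i\in I$ and uniformly subgaussian. They are asymptotically Gaussian with variance $\sum_\nu c_\nu^2$. So the average of $f$ over $I$ concentrates exponentially around its Gaussian value, up to an error $O(\ell^{-1/2})+o(1)$. Take a union bound over $\Sigma$ and the blocks, and then let $\ell\to\infty$.
\eop

\pf{Proof of (a) and (d)}
Write $D=\frac12+Tx$ with $|x|\le1$, and put $z=e^{-\beta/2}$. The configurations that violate the hypothesis of Lemma~\ref{l:loc} have total weight at most $(3e)^Ne^{-\beta\epsilon_0N/2}$. This is at most $e^{-2N}$ at low $T$, whereas $Z_1\ge e^{-\beta H(\xi^1)}\ge e^{-N-o(N)}$. The balls of radius $\delta_0N$ around $\Sigma$ contain only dense configurations. Hence
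\[
P_1=\max_{\sigma\in\Sigma}N^{-1}\ln Z(\sigma)+o(1).
\]

By Lemma~\ref{l:fields}, $\Psi$ may be computed with a Gaussian noise $\zeta$ of variance $a\rho$ in the local fields. By equicontinuity this holds uniformly in $x$. At magnetic and nonmagnetic sites, respectively,
\[
u=ze^{x-\beta\zeta}+z^4e^{-2\beta\zeta},\qquad u=2ze^{-x}\cosh\beta\zeta .
\]
Since $a\beta^2\le4$, one has $\E u^2=O(z^2)$. Also $\E e^{\pm\beta\zeta}=y^{2\rho}$. Therefore
\[
\Psi=zy^{2\rho}\big[\rho e^x+2(1-\rho)e^{-x}\big]+O(z^2)+o(1).
\]
Lemma~\ref{l:exp} and Eq.~(\ref{P0}) now give
\begin{equation}
N^{-1}\ln Z(\sigma)-P_0=\rho\Big\{-x+z\big[F_\rho+O(|x|+e^{-c\beta})\big]\Big\}+o(1),\qquad F_1=y^2-2,\quad F_{1/2}=3y-4 .
\label{branches}
\end{equation}
The maximum over $\sigma$ vanishes at $x=z[\max_\rho F_\rho+O(e^{-c\beta})]+o(1)$. Since $D_c-\mu_c=O(Tz^2)$, this is Eq.~(\ref{line}). If $p=1$ there are no mixtures, but then $a=0$ and $F_1=F_{1/2}$.

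In the setting of (d), $F_{1/2}-F_1=(y-1)(2-y)$ is bounded below by a positive constant, while $e^{-c\beta}\to0$ as $a\to0$. By Eq.~(\ref{branches}), the patterns then carry an exponentially small fraction of $Z_1$. The last assertion of Lemma~\ref{l:exp} gives (d).
\eop

Parts (b) and (c) also require control of the temperatures above $T_0$, which is now fixed.

\begin{lemma}\label{l:high}
If $a_0$ is small enough, the system is paramagnetic for all $T\ge T_0$ and $D\ge1/2$.
\end{lemma}

\pf{Proof}
By Proposition~\ref{p:line}, assume $T\le4L$. Let $\pi$ be the product measure proportional to $e^{-\beta Dn(S)}$, and let $\varrho=\pi(S_i\ne0)$. The first claim is that, for some $\epsilon\in(0,1/2)$ independent of $T$ and $D$,
\begin{equation}
\pi[e^{sS_i}]=1+\varrho(\cosh s-1)\le e^{(1-2\epsilon)Ts^2/2}\qquad\text{for all real }s .
\label{subg}
\end{equation}
It suffices to take $D=1/2$. The left side is then the mean of $\cosh sm$ for the weight $e^{-\beta m^2/2}$ on $\mathbb Z$, conditioned on $|m|\le1$. Conditioning strictly lowers this mean for $s\ne0$, and it strictly lowers the variance. By Eq.~(\ref{poisson}), the ratio $\ln\pi[e^{sS_i}]/(Ts^2/2)$ is thus below one, including in the limits $s\to0$ and $s\to\infty$. Compactness proves the claim. In particular $\beta\varrho\le1-2\epsilon$.

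Put $\Xi=\beta|\xi^TS|^2/(2N)$, so that $\Xi\ge\beta S\cdot JS/2$. Linearize with a standard Gaussian vector $\phi\in\mathbb R^p$, and use Eqs.~(\ref{xi}) and (\ref{subg}). For small $a_0$,
\[
\pi[e^{(1+\epsilon)\Xi}]\le\E_\phi\,e^{(1-\epsilon)|\xi\phi|^2/(2N)}\le\E_\phi\,e^{(1-\epsilon/2)|\phi|^2/2}=(2/\epsilon)^{p/2}.
\]
Also $\pi[e^{\beta S\cdot JS/2}]\ge1$ by Jensen's inequality. H\"older's inequality therefore gives, for every event $E$,
\[
G(E)\le(2/\epsilon)^{p/2}\,\pi(E)^{\epsilon/2}.
\]

Let $\xi_A$ consist of the rows of $\xi$ at the magnetic sites, and let $E=\{\|\xi_A\|^2>(\varrho+\epsilon T_0)N\}$. Under $\pi$, the set $A$ is independent of $\xi$. For small $a_0$, Hoeffding's inequality for $|A|$ and Eq.~(\ref{norm}) give $\E\,\pi(E)\le e^{-2c'N}$, where $c'$ depends only on $\epsilon T_0$. So $\pi(E)\le e^{-c'N}$ almost surely for large $N$, and $G(E)\to0$ if $a_0$ is small enough. Outside $E$, the matrix $\beta(J_A+p/N)=\beta\xi_A\xi_A^T/N$ has its spectrum in $[0,1-\epsilon]$. Lemma~\ref{l:pm} completes the proof.
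\eop

\pf{Proof of (b)}
For $a=0$, Eq.~(\ref{norm}) gives $\|J\|\le1+o(1)$, so $\mu_0\to1/2$. For $T\le T_0$, Eq.~(\ref{line}) with $y=1$ gives $\limsup\mu_c<1/2$, and Proposition~\ref{p:line} applies. For $T\ge T_0$ use Lemma~\ref{l:high}.
\eop

\pf{Proof of (c)}
At $T=\sqrt a/2$, Eqs.~(\ref{P0}) and (\ref{branches}) show that $Z_1<1$ for large $N$ at $D_a=\frac12+Ce^{-1/\sqrt a}$. So every dense configuration has positive energy at $D_a$, and $1/2-o(1)\le\mu_0<D_a$. It also follows that $Z_1<1\le Z_0$ at $D_a$ for all lower temperatures. Thus $\mu_c(T)<D_a$ for $T\le\sqrt a/2$. Since $\ln(4/3)<1$, the difference $D_a-1/2$ is negligible compared with the right side of Eq.~(\ref{width}).

It remains to maximize the shift in Eq.~(\ref{line}),
\[
\beta^{-1}e^{-\beta/2}\big[F(\beta)+O(e^{-c\beta})\big],\qquad F=\max(F_1,F_{1/2}),\qquad1/T_0\le\beta\le2/\sqrt a .
\]
In this paragraph $o(\cdot)$ refers to $a\to0$. The function $F$ is increasing and vanishes where $y=4/3$, that is, at $\beta_*=2\sqrt{\ln(4/3)/a}$. There $F'=2a\beta_*$. For $\beta\le\beta_*/2$ one has $F\le-3/4$, so the bracket is negative if $T_0$ was chosen small. For $\beta\ge\beta_*/2$ the error term is $o(\sqrt a)$, and the slope of $F$ lies between $c\sqrt a$ and $C\sqrt a$. Write $\beta=\beta_*+s$. The shift is negative for $s\le-1$, and at most $Cae^{-\beta_*/2}(2+s)e^{-s/2}$ for $s\ge-1$. For bounded $s$ it equals
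\[
a\,e^{-\beta_*/2}\,\big[\,2s\,e^{-s/2}+o(1)\,\big].
\]
Its supremum is therefore asymptotic to $(4a/e)e^{-\beta_*/2}$, the value at $s=2$.

For $\mu-1/2$ above this level, Proposition~\ref{p:line} and Lemma~\ref{l:high} show that the system is paramagnetic at all temperatures. Below it, the system at $\beta=\beta_*+2$ is dense, and hence frozen by Lemma~\ref{l:frozen}. This proves Eq.~(\ref{width}).
\eop

\end{document}
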